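# Approximation Schemes for Co-Clustering with a Fixed Number of Clusters: the Optimal Exponent under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Related Work · 3 Contribution of this Work · 4 Other hardness results for Co-Clustering

## 1 Introduction

A table of ratings can be summarised by dividing the movies into a few genres and the viewers into a few audiences, and recording one number for each genre and audience. Co-clustering asks for the most accurate summary of this kind. A further index, such as the month of the rating, gives the same problem for an array of higher dimension.

The standard approximation algorithm treats each dimension separately and loses a constant factor. Kumar and Gurjar [KG08] analysed it in three dimensions. They closed with a question from [ADK08]: is the problem hard when the numbers of clusters are constants, for example $(2,2)$, and does the answer depend on the $\ell_p$ norm used? They singled out $p\ge3$ as a case that their approach might not reach.

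We show that the problem is NP-hard for every fixed rational $p\ge1$ and all fixed $k,l\ge2$, even on 0/1 matrices. Our main result determines how the time needed for a $(1+\epsilon)$-approximation depends on the norm. Put

$$c(p)=\begin{cases}2/p, & 1\le p\le 2,\\[2pt] p-\dfrac{p}{2p-2}, & 2\le p<\infty.\end{cases}$$

Consider arrays with $N$ rational entries, of fixed dimension and with fixed numbers of clusters. We give a randomized $(1+\epsilon)$-approximation in time $2^{O(\epsilon^{-c(p)}\log(1/\epsilon))}N^{O(1)}$, and a deterministic one in time $N^{O(\epsilon^{-c(p)})}$.

If at least two dimensions have more than one cluster, the exponent $c(p)$ cannot be lowered under the Satisfiability Hypothesis (in its randomized form, for randomized algorithms). Thus the exponent falls from $c(1)=2$ to its unique minimum $c(2)=1$, and then grows without bound. For instance, $c(3)=9/4$.

### 1.1 Co-Clustering

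Fix a rational $p\ge1$, a dimension $d\ge2$ and integers $k_1,\dots,k_d\ge1$. The input is an array $A\in\mathbb Q^{n_1\times\dots\times n_d}$ with $N$ entries. A solution consists of labelings $x_h:[n_h]\to[k_h]$, which need not use every label, and an array of centres $M\in\mathbb R^{k_1\times\dots\times k_d}$. Its cost is

$$\mathrm{cost}(x,M)=\sum_{j_1,\dots,j_d}\bigl|A_{j_1\dots j_d}-M_{x_1(j_1)\dots x_d(j_d)}\bigr|^p .$$

The minimum cost is OPT. Using the $p$-th root of the cost, as [KG08] does, changes $\epsilon$ by only a constant factor. For matrices we write $(k,l)$ for $(k_1,k_2)$.

All norms are entrywise $\ell_p$ norms unless stated otherwise. When a dimension is understood, $A_j$ is the slice with index $j$ in that dimension. The notation $a\lesssim b$ means $a=O(b)$. Hidden constants, including those in exponents, may depend on $p$, $d$ and the $k_h$. Running times omit a polynomial in the bit length of the entries.

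## 2 Related Work

Our starting point is the following guarantee.

**Theorem 1** ([ADK08], [KG08]). *Clustering each dimension with an $\alpha$-approximation for one-sided $\ell_p$ clustering approximates the $\ell_p$ norm of the co-clustering error within $3\alpha$ for $d=2$, and within $5\alpha$ for $d=3$.*

Related bounds appear in [PHG08] and, for every $d$, in [JSB08]. For fixed $k,l$ and the Frobenius norm, [ADK08] obtains the ratio $\sqrt2+\epsilon$.

Approximation schemes are known for 0/1 matrices under $\ell_1$. Once $M$ is guessed, the algorithms of [BBB+19, FGL+20] apply, with dependence $(1/\epsilon)^{O(1/\epsilon^2)}$; see also [KS09]. Our bound has the same exponent in that case.

On the hardness side, [DW08] treats 0/1 matrices under $\ell_1$ with general $k,l$, and [WUB13] allows missing entries. Feige's theorem on hypercube 2-segmentation [Fei14] amounts to the case $p=1$, $k=2$, $l\ge4$. Under the maximum norm, the $(2,2)$ problem is polynomial [BFHN15]. Nearly tight conditional bounds in $\epsilon$ were recently obtained for Euclidean $k$-means [CKSS26] and for free games [Gol26]. The latter, with exponent 2, is the closest analogue of our case $p=1$.

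Our lower bound uses the **Satisfiability Hypothesis (SH)**: there is no $a<1$ such that 3SAT with $m$ clauses can be decided in time $2^{O(m^a)}$ [SH90, BDF+26]. Randomized SH says the same of bounded-error algorithms. We do not assume the Exponential Time Hypothesis.

Dinur's nearly linear PCP theorem [Din07] and the linear-size reductions of [PY91] give the following.

**Theorem 2.** *There are constants $\beta>0$ and $d_0$ such that 3SAT with $m$ clauses reduces in polynomial time to the following task. Given a graph with $n\le m\,(\log m)^{O(1)}$ edges and all degrees in $[1,d_0]$, estimate within $\pm\beta$ the fraction $\nu\in[1/2,1]$ of edges in a maximum cut.*

We also need three standard inequalities. Throughout, let $q=\max(2,p)$ and $\tilde q=\min(2,p)$.

**Lemma 3.**

*(a) For $p>1$ and real $a,b$ with $b\neq0$,*
$$|a+b|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}b=\Theta\bigl(b^2(|a|+|b|)^{p-2}\bigr).$$

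*(b) Let $p>1$ and $\Phi(u)=\|u\|^p$. If $\|u\|,\|v\|\lesssim1$, then*
$$\|v\|^q\lesssim\Phi(u+v)-\Phi(u)-\langle\nabla\Phi(u),v\rangle\lesssim\|v\|^{\tilde q}.$$

*(c) Fix $\rho>1$. The average $\bar X$ of $t$ independent copies of $X$ satisfies*
$$\mathbb E|\bar X-\mathbb EX|^\rho\lesssim t^{-\min(\rho/2,\ \rho-1)}\,\mathbb E|X|^\rho .$$

Part (a) follows from homogeneity, strict convexity and Taylor's formula. Part (b) follows from (a) and Hölder's inequality. Part (c) is due to [MZ37] for $\rho\ge2$ and to [BE65] for $\rho\le2$.

## 3 Contribution of this Work

**Theorem 4.** *Fix a rational $p\ge1$, $d$ and $k_1,\dots,k_d$. For $0<\epsilon\le1/2$, a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ in time $2^{O(\epsilon^{-c(p)}\log(1/\epsilon))}N^{O(1)}$. It can be found deterministically in time $N^{O(\epsilon^{-c(p)})}$.*

**Theorem 5.** *Suppose in addition that at least two of the $k_h$ exceed 1, and let $0\le c'<c(p)$. Under SH, no deterministic algorithm finds such a solution, for all $A$ and $\epsilon$, in time $N^{O(\epsilon^{-c'})}$. Under randomized SH, no bounded-error algorithm does. For $p=1$ this holds even for 0/1 entries.*

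In particular, Theorem 5 excludes time $2^{O(\epsilon^{-c'})}N^{O(1)}$.

Both theorems come from one effect. Slices that fit two clusters almost equally well pull on the centre of whichever cluster receives them. In a nearly optimal solution this pull must be weak, since otherwise we could move those slices, adjust the centre and beat the optimum. This limits how strongly mistakes in different dimensions can interact (Lemma 7), and the hard instances are built to reach that limit.

We borrow exhaustive sampling from [AKK99], and the idea of correcting a coarse labeling in a later pass from [KS09]. The role of Lemma 7 resembles that of a margin condition in statistical learning [Tsy04].

### 3.1 Higher dimensional Co-Clustering

To *guess* an object means to choose it uniformly at random. The algorithm first guesses the centres $M$ and the size $m_{h,r}$ of each cluster $r$ in each dimension $h$. Labels of size zero are discarded.

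A labeling is *admissible* if its clusters have the guessed sizes. Minimizing a sum of per-index costs over admissible labelings is a minimum-cost matching problem, so it takes polynomial time.

The centres are guessed from the grid
$$\mathcal G=\{a+(a'-a)i/K:\ a,a'\text{ entries of }A,\ 0\le i\le K\},\qquad K=\lceil 2N/\epsilon\rceil .$$

To sample from small clusters we use *covers* $U_{h,r}$, built from one pivot index per label. Group the indices of dimension $h$ by their nearest pivot slice, and sort each group by increasing distance to that slice. Put $L=\lceil k_h\epsilon^{-p}\rceil$. The cover $U_{h,r}$ consists of the first $Lm_{h,r}$ and the last $Lm_{h,r}$ indices of every group. Hence $|U_{h,r}|\lesssim\epsilon^{-p}m_{h,r}$.

The main subroutine relabels one dimension. We state it for dimension 1; the others are symmetric. View $A$ as a matrix with rows $i\in[n_1]$ and columns $j=(j_2,\dots,j_d)$. A column label is a tuple $s=(s_2,\dots,s_d)$, and $y(j)=(y_2(j_2),\dots,y_d(j_d))$. Put
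$$G^{ss'}_r(a)=|a-M_{rs}|^p-|a-M_{rs'}|^p .$$

---

**Algorithm 1** `Refine(1,t)`

**Require:** Centres, sizes, covers, and admissible labelings $y_2,\dots,y_d$.

**Ensure:** An admissible labeling of dimension 1.

1. For every ordered pair $s\ne s'$ of column labels:
   - Put $v_{ss'}=\prod_{h\ge2}\min(m_{h,s_h},m_{h,s'_h})$.
   - Guess a weight $w_{ss'}$ among the multiples of $\epsilon^pv_{ss'}$ in $[0,v_{ss'}]$.
   - Let $W_{ss'}$ be the product, over $h\ge2$, of the smaller of the sets $U_{h,s_h}$ and $y_h^{-1}(s'_h)$.
   - Draw a multiset $X_{ss'}$ of $t$ independent uniform columns from $W_{ss'}$.
2. For every row $i$ and label $r$, compute
$$\hat f_i(r)=\sum_j|A_{ij}-M_{r,y(j)}|^p+\sum_{s\ne s'}\frac{w_{ss'}}t\sum_{j\in X_{ss'}}G_r^{ss'}(A_{ij}).$$
3. **return** an admissible $z$ minimizing $\sum_i\hat f_i(z(i))$.

---

The second sum in $\hat f_i$ corrects for columns that are labelled $s'$ but should be labelled $s$. The constants $C_0\le C_1\le\dots\le C_d$ are fixed in the analysis.

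---

**Algorithm 2** `Co-Cluster-Scheme(A,ε)`

**Require:** An array $A$ and an accuracy $\epsilon$.

**Ensure:** A solution $(x,M)$.

1. If every dimension $h$ has at most $k_h$ distinct slices, **return** the solution of cost zero.
2. Guess the sizes, the centres $M$ from $\mathcal G$, and the pivots. Build the covers.
3. For $g=1,\dots,d$:
   - (a) Guess new pivots $j_{h,r}$. For every $h$, let $y_h$ be an admissible labeling minimizing $\sum_j\|A_j-A_{j_{h,y_h(j)}}\|^p$.
   - (b) Set $\eta=2\cdot3^p$. While $\eta\ge C_g\epsilon$, set $y_h\leftarrow$ `Refine`$(h,\lceil C_g\eta^{-c(p)}\rceil)$ for $h=1,\dots,d$, and then halve $\eta$.
   - (c) Set $x_g=y_g$, and replace each cover $U_{g,r}$ by $x_g^{-1}(r)$.
4. **return** $(x,M)$.

---

### 3.2 Proof of correctness of the algorithm `Co-Cluster-Scheme`

Step 1 handles $\mathrm{OPT}=0$, so we scale the analysis to make $\mathrm{OPT}=1$. We may assume that $\epsilon$ is below a suitable constant. We treat powers as exact: computing them to polynomially many bits causes errors far below $\epsilon\,\mathrm{OPT}$, which the $O(\epsilon)$ terms absorb.

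Write $F(x)=\mathrm{cost}(x,M)$. A *reference of level $C$* is a tuple $x^*$ of admissible labelings such that $F(x^*)\le1+C\epsilon\le2$ and every cluster lies in its cover.

Given $x^*$ and a dimension $h$, let $c_r$ be the *centre slice* of label $r$. This is the slice that $(x^*,M)$ predicts for an index with label $r$. The *best pivots* are the members $j_r$ of the clusters that minimize $\|A_{j_r}-c_r\|$. Averaging and Minkowski's inequality give, for any admissible $x^*$,
$$\sum_rm_{h,r}\|A_{j_r}-c_r\|^p\le F(x^*),\qquad \sum_j\|A_j-A_{j_{x_h^*(j)}}\|^p\le2^pF(x^*).\tag{1}$$

**Lemma 6.** *For some choice of the guesses in Step 2, there is a reference of level $C_0=O(1)$.*

*Proof.* Take an optimal solution and its cluster sizes. Each centre lies between the least and greatest entries of its block, and these differ by at most 2. Rounding the centres to $\mathcal G$ therefore gives $F^{1/p}\le1+\epsilon$. Choose the best pivots for this solution.

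Fix a dimension $h$, write $m_r=m_{h,r}$, and let $\zeta_j$ be the distance from $A_j$ to its nearest pivot slice. By (1), $\sum_j\zeta_j^p\lesssim1$.

Process the labels in order of increasing size. Suppose that an index $j$ with the current label $r$ lies outside $U_{h,r}$. At least $Lm_r$ indices follow $j$ in its group. Hence $j$ and all its predecessors satisfy $\zeta^p\lesssim1/(Lm_r)$.

At most $k_hm_r\le Lm_r$ indices have label $r$ or an earlier label, and $j$ is one of them. So some $j'$ among the first $Lm_r$ indices of the group has a later label. Exchange the labels of $j$ and $j'$.

At most $m_r$ disjoint exchanges move cluster $r$ into $U_{h,r}$, and they do not disturb earlier clusters. Each exchanged pair has $\|A_j-A_{j'}\|^p\lesssim1/(Lm_r)$. Exchanging two labels affects the cost exactly as exchanging the two slices does. So these exchanges together change $F^{1/p}$ by $O(L^{-1/p})=O(\epsilon)$. Repeat this for all labels and dimensions. ∎

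Now fix a reference $x^*$ of level $C$, and allow hidden constants to depend on $C$. The *excess* of an admissible labeling $y_h$ is
$$\mathrm{ex}(y_h)=F(x_1^*,\dots,x^*_{h-1},y_h,x^*_{h+1},\dots,x_d^*)-1\ge0 .$$
Put
$$\theta=\frac{1-1/\tilde q}{q-1}.$$
Then $0\le\theta\le1/q$ and $q(1-\theta)=c(p)$.

**Lemma 7.** *Let $y_h$ be admissible and let $\xi\ge\max(\epsilon,\mathrm{ex}(y_h))$. For labels $r,r'$ put*
$$S=\{j:x_h^*(j)=r,\ y_h(j)=r'\},\qquad \gamma=\frac{|S|}{\min(m_{h,r},m_{h,r'})},\qquad D=|S|^{1/p}\|c_{r'}-c_r\|.$$
*Then $\gamma\le1$ and $D\lesssim(1+\xi)^{1/p}$. If $\xi\le1$, then also $D\gamma^{1/p}\lesssim\xi^\theta$.*

*Proof.* Admissibility gives $\gamma\le1$. We may assume $D>0$. Put $u=c_{r'}-c_r$ and
$$f(\lambda)=\sum_{j\in S}\|A_j-c_r-\lambda u\|^p .$$
Since $f(0)\le2$ and $f(1)\le1+\xi$, Minkowski's inequality gives the bound on $D$. This finishes the case $p=1$, where $\theta=0$. From now on let $p>1$ and $\xi\le1$.

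Moving only $S$ from cluster $r$ to cluster $r'$ changes $F(x^*)$ by $f(1)-f(0)$. No solution costs less than 1, so this change is at least $-C\epsilon$. The changes for all pairs of labels sum to at most $\xi$. Hence
$$|f(1)-f(0)|\lesssim\xi.\tag{2}$$
In particular, the solutions before and after the move both cost $1+O(\xi)$.

Take either solution and a nonempty cluster $I$ of it in dimension $h$. Adding $\lambda u$ to the centre slice of $I$ gives another solution, because it amounts to changing one slice of $M$. Let $\partial$ be the derivative of its cost at $\lambda=0$.

Choose $\lambda$ of sign opposite to $\partial$, with $|\lambda|\,|I|^{1/p}\|u\|=\xi^{1/\tilde q}$. By Lemma 3(b), the new cost is at most $1+O(\xi)-|\lambda\partial|$. It is also at least 1. Therefore
$$|\partial|\lesssim\xi^{1-1/\tilde q}\,|I|^{1/p}\|u\|.\tag{3}$$
For an empty cluster, $\partial=0$ and (3) still holds.

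The values of $\partial$ for cluster $r$ before and after the move differ by $f'(0)$. Those for cluster $r'$ differ by $f'(1)$, and this cluster has size at most $2m_{h,r'}$. So (3) gives
$$|f'(0)|\lesssim\xi^{1-1/\tilde q}m_{h,r}^{1/p}\|u\|,\qquad |f'(1)|\lesssim\xi^{1-1/\tilde q}m_{h,r'}^{1/p}\|u\|.$$

The lower bound in Lemma 3(b) gives both $D^q\lesssim f(1)-f(0)-f'(0)$ and $D^q\lesssim f(0)-f(1)+f'(1)$. Use the one belonging to the smaller cluster, together with (2), to get
$$D^q\lesssim\xi+\xi^{1-1/\tilde q}D\gamma^{-1/p}.$$
If the first term dominates, then $D\lesssim\xi^{1/q}\le\xi^\theta$. Otherwise, since $q\ge2$ and $\gamma\le1$,
$$(D\gamma^{1/p})^{q-1}\le D^{q-1}\gamma^{1/p}\lesssim\xi^{1-1/\tilde q}.\qquad∎$$

**Lemma 8.** *For every level $C$ there is a constant $C'\ge C$ with the following property. Let $C'\epsilon\le\eta\le2\cdot3^p$ and $t=\lceil C'\eta^{-c(p)}\rceil$. If $y_2,\dots,y_d$ have excess at most $\eta$, then with probability at least $\epsilon^{O(t)}$ the output $z$ of `Refine(1,t)` has excess at most $\eta/2$.*

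*Proof.* Let $T_{ss'}$ be the set of columns that have label $s$ under $x^*$ and label $s'$ under $y$. It is a product set contained in $W_{ss'}$. Also $|T_{ss'}|\le v_{ss'}$ and $|W_{ss'}|\lesssim\epsilon^{-p(d-1)}v_{ss'}$.

Condition on two events. First, every $w_{ss'}$ is the largest allowed weight not exceeding $|T_{ss'}|$. Second, $X_{ss'}$ lies in $T_{ss'}$ whenever $w_{ss'}>0$. A positive weight implies $|T_{ss'}|/|W_{ss'}|\gtrsim\epsilon^{pd}$, so both events hold with probability at least $\epsilon^{O(t)}$. The samples of positive weight are now independent and uniform in their sets $T_{ss'}$.

*The error terms.* The true cost of giving label $r$ to row $i$ is
$$f_i(r)=\sum_j|A_{ij}-M_{r,x^*(j)}|^p=\sum_j|A_{ij}-M_{r,y(j)}|^p+\sum_{s\ne s'}\sum_{j\in T_{ss'}}G_r^{ss'}(A_{ij}).$$
The labeling $x_1^*$ competes in the minimization that defines $z$. Hence
$$\mathrm{ex}(z)\le C\epsilon+\sum_i\Bigl[(f_i-\hat f_i)(z(i))-(f_i-\hat f_i)(x_1^*(i))\Bigr].\tag{4}$$

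This sum splits into $O(1)$ terms, one for each choice of $r\ne r'$ and $s\ne s'$. Fix a choice, drop the subscripts $ss'$, and define
$$S=\{i:x_1^*(i)=r,\ z(i)=r'\},\qquad e_{ij}=A_{ij}-M_{rs},\qquad H(e)=G_{r'}^{ss'}(M_{rs}+e)-G_r^{ss'}(M_{rs}+e).$$
Let $I\supseteq S$ be the reference cluster with label $r$. Then $\sum_{I\times T}|e_{ij}|^p\le2$.

Our term vanishes if $S$ or $T$ is empty. Otherwise it equals
$$\Bigl(1-\frac w{|T|}\Bigr)\sum_{S\times T}H(e_{ij})+\frac w{|T|}\sum_{i\in S}Z_i(H),\tag{5}$$
where
$$Z_i(H)=\sum_{j\in T}H(e_{ij})-\frac{|T|}t\sum_{j\in X}H(e_{ij}).$$

*The differences between centres.* Put $\xi=\max(\eta,\mathrm{ex}(z))$, $R=(1+\xi)^{1/p}$ and $\sigma=(|S||T|)^{1/p}$. Let $D_1,\gamma_1$ be the quantities of Lemma 7 for $(z,r,r')$. For $h\ge2$, let $D_h,\gamma_h$ be those for $(y_h,s_h,s_h')$.

Consider the label tuples in $\{r,r'\}\times\prod_{h\ge2}\{s_h,s'_h\}$. Let $\delta_h$ be the largest change of $M$ between two such tuples that agree outside coordinate $h$. The two centre slices in dimension $h$ then differ by $\delta_h$ on a whole block. In each other dimension, that block is at least as long as the smaller of the two clusters concerned. Consequently
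$$\sigma\delta_h\le D_h\prod_{g\ne h}\gamma_g^{1/p}.\tag{6}$$

Put $\Delta=\sum_h\delta_h$ and $\delta=\min(\delta_1,\sum_{h\ge2}\delta_h)$. These two numbers do not depend on the samples. Since $\prod_{g\ge2}\gamma_g=|T|/v$, Lemma 7 and (6) give
$$\sigma\Delta\lesssim R,\qquad\sigma\delta\lesssim R\,(|T|/v)^{1/p}.\tag{7}$$
If $\xi\le1$, bounding a minimum by a geometric mean also gives
$$\sigma\delta\le\sum_{h\ge2}\min\bigl(D_1\gamma_h^{1/p},D_h\gamma_1^{1/p}\bigr)\le\sum_{h\ge2}\bigl(D_1\gamma_1^{1/p}\cdot D_h\gamma_h^{1/p}\bigr)^{1/2}\lesssim\xi^\theta.\tag{8}$$

The four powers in $H$ can be paired by row label or by column label. With the better pairing, $H$ is a sum of two functions of the form
$$|e-a|^p-|e-b|^p=\int_a^bp\,\mathrm{sgn}(e-\tau)|e-\tau|^{p-1}d\tau,\qquad|a|,|b|\le\Delta,\quad|a-b|\le\delta.\tag{9}$$

*The error from the weight.* By (9), $|H(e)|\lesssim\delta(|e|+\Delta)^{p-1}$. Hölder's inequality and (7) give
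$$\sum_{S\times T}|H(e_{ij})|\lesssim\sigma\delta\, R^{p-1}\lesssim(|T|/v)^{1/p}(1+\xi).$$
Since $1-w/|T|\le(1-w/|T|)^{1/p}$ and $|T|-w\le\epsilon^pv$, the first part of (5) is $O(\epsilon(1+\xi))$.

*The error from the sample.* Assume $w>0$. Subtracting a constant from $H$ does not change $Z_i(H)$. By (9),
$$|H(e)-H(0)|\lesssim\begin{cases}\min(\delta,|e|)\le\delta^{1/2}|e|^{1/2},&p=1,\\ \delta|e|^{p-1},&1<p\le2,\\ \delta|e|^{p-1}+\delta\Delta^{p-2}|e|,&p>2.\end{cases}$$
Thus $H-H(0)$ is a sum of at most two functions $\varphi$ with $|\varphi(e)|\lesssim b|e|^{p/\rho}$, where $b$ and $\rho$ are as follows.

| Range | $b$ | $\rho$ | $b\,\sigma^{p-p/\rho}$ |
|---|---|---|---|
| $p=1$ | $\delta^{1/2}$ | $2$ | $(\sigma\delta)^{1/2}$ |
| $p>1$ | $\delta$ | $p/(p-1)$ | $\sigma\delta$ |
| $p>2$, second function | $\delta\Delta^{p-2}$ | $p$ | $\sigma\delta\,(\sigma\Delta)^{p-2}$ |

In each case $\min(1/2,1-1/\rho)\ge1/q$. Lemma 3(c) therefore gives
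$$\mathbb E\sum_{i\in I}|Z_i(\varphi)|^\rho\lesssim t^{-\rho/q}|T|^{\rho-1}b^\rho\sum_{I\times T}|e_{ij}|^p\lesssim t^{-\rho/q}|T|^{\rho-1}b^\rho .$$
We sum over $I$ here because $S$ depends on the sample. By Markov's inequality, with probability at least $1/2$ all the $O(1)$ sums of this kind obey their bounds up to a constant. Hölder's inequality then gives
$$\sum_{i\in S}|Z_i(\varphi)|\lesssim t^{-1/q}\,b\,\sigma^{p-p/\rho}.$$
By (7) and (8), the last column of the table is $O(\xi^\theta)$ when $\xi\le1$, and $O(\xi)$ when $\xi\ge1$.

*Conclusion.* Substituting in (4),
$$\mathrm{ex}(z)\lesssim\epsilon(1+\xi)+t^{-1/q}\max(\xi^\theta,\xi).$$
We have $\xi\ge\eta\ge C'\epsilon$, $\eta\lesssim1$ and $t^{-1/q}\le C'^{-1/q}\eta^{1-\theta}$. For a large enough constant $C'$, this yields $\mathrm{ex}(z)\le\xi/2$. Since $\xi=\max(\eta,\mathrm{ex}(z))$, it follows that $\mathrm{ex}(z)\le\eta/2$. ∎

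**Proof of Theorem 4.** Take $C_0$ from Lemma 6, and let $C_g$ be the constant of Lemma 8 for level $C_{g-1}$. Assume $\epsilon\le1/C_d$.

We claim that, in a successful run, stage $g$ begins with a reference of level $C_{g-1}$ whose first $g-1$ labelings are $x_1,\dots,x_{g-1}$. Lemma 6 gives this for $g=1$.

Suppose that Step 3(a) guesses the best pivots of the current reference. Its minimum is at most $2^pF(x^*)$ by the second bound in (1). The first bound in (1), admissibility and Minkowski's inequality then give $\mathrm{ex}(y_h)\le3^pF(x^*)\le2\cdot3^p$ for every $h$.

If every call to `Refine` succeeds as in Lemma 8, all excesses remain at most the current $\eta$. At the end of the loop they are below $C_g\epsilon$. Replacing $x_g^*$ by $x_g$ now gives a reference of level $C_g$ for the updated covers, which proves the claim. After stage $d$ the reference is the output, so the output costs at most $1+C_d\epsilon$.

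The sample sizes grow geometrically and sum to $O(\epsilon^{-c(p)})$. One run therefore succeeds with probability at least $N^{-O(1)}\epsilon^{O(\epsilon^{-c(p)})}$. Repeating the algorithm, keeping the cheapest output and rescaling $\epsilon$ proves the randomized bound.

For the deterministic bound, try every random choice. There are $N^{O(\epsilon^{-c(p)})}$ choices of samples, and $N^{O(1)}2^{O(\log^2(1/\epsilon))}$ choices of everything else. ∎

### 3.3 Hardness of $(k,l)$ Co-clustering

We add heavy rows and columns, called *anchors*, that hold the centres nearly in place. Padding of this kind is used for $\ell_1$ in [DW08] and proposed for $\ell_2$ in [KG08]. Here the anchors must be calibrated, because they also increase OPT and so reduce the relative gap.

A *mixed matrix* has a positive weight on each row and column. Each cell holds a random variable with at most two values; values and probabilities are rational. A cell contributes its expected cost, multiplied by the weights of its row and column. We write $\langle b\rangle$ for the $\pm1$ variable with mean $b$.

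The next lemma is a version of the Hadamard substitution used in [RV08, Fei14].

**Lemma 9.** *Let $\mathbf A$ be a mixed matrix with values in $[-Q,Q]$ and integer weights that sum to at most $Q$ on each side. In time polynomial in $Q$ and the description of $\mathbf A$, we can construct an ordinary matrix $A$ on the same values and an integer $\Lambda$ such that $|\mathrm{OPT}(A)/\Lambda-\mathrm{OPT}(\mathbf A)|\le1/Q$.*

*Proof.* Take a prime $R$ and put $\Lambda=R^4$. Replace a row or column of weight $w$ by $w$ copies of $\mathbb F_R^2$. Suppose that a cell takes the value $a$ with probability $\alpha$, and $b$ otherwise. In each of its $R^2\times R^2$ submatrices, put $a$ at $(u,v)$ if $u\cdot v\in\{0,\dots,\lfloor\alpha R\rfloor-1\}$, and put $b$ there otherwise.

For a nontrivial additive character $\chi$, the matrix $\chi(u\cdot v)$ has orthogonal rows and spectral norm $R$. The Fourier coefficients of an indicator function on $\mathbb F_R$ have absolute sum at most $\sqrt R$. So every rectangle $X\times Y$ of the submatrix contains $\alpha|X||Y|\pm2R^{7/2}$ copies of $a$.

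We need only consider centres in $[-Q,Q]$. Given a labeling of $A$, label each row and column of $\mathbf A$ independently like a random one of its copies. The expected cost of this labeling is within $O(Q^{p+2}R^{-1/2})$ of the cost in $A$ divided by $\Lambda$. The expected cost is at least $\mathrm{OPT}(\mathbf A)$, with equality when the solution of $A$ is copied from an optimal solution of $\mathbf A$. It suffices to take $R$ above a large constant times $Q^{2p+6}$. ∎

Fix a graph from Theorem 2, with vertex set $V$ and $n$ edges, where $n$ is large. Then $|V|=\Theta(n)$. Let $E$ be its signed incidence matrix: each edge's column has $+1$ and $-1$ at the two endpoints and zeros elsewhere. Let $\tau>0$ be a constant that is sufficiently small compared with $\beta$.

The mixed matrices below have polynomially bounded size, values and weights, and their weights have a polynomially bounded common denominator. After scaling the weights, Lemma 9 makes them ordinary with any desired inverse-polynomial error.

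**Lemma 10.** *Let $1\le p<2$ and $2\le k\le l\le2^k$. Estimating $\nu$ within $\pm\beta$ reduces in polynomial time to $(1+\epsilon)$-approximate $(k,l)$-co-clustering with $\epsilon=\Theta(n^{-p/2})$. For $p=1$ the matrix has entries $\pm1$.*

*Proof.* There are constants $t_0,n_0$ such that any sum of $n'\ge n_0$ uniform, $t_0$-wise independent signs has expected absolute value $(\sqrt{2/\pi}\pm\tau)\sqrt{n'}$. Indeed, as $t_0$ and $n'$ tend to infinity, all moments of the normalized sum tend to those of a Gaussian. The sum then converges in distribution, and its bounded second moment gives convergence of the first absolute moment.

Let $(g_e(\omega))_e$, for $\omega$ uniform in $\Omega$, be such a family of signs indexed by the edges, with $|\Omega|=n^{O(1)}$ [ABI86]. Define
$$B_{v\omega}=\frac1{d_0}\sum_eE_{ve}\,g_e(\omega)\in[-1,1].$$
Every column of $B$ sums to zero. For $x\in\{\pm1\}^V$, the sum $\sum_vx_vE_{ve}$ is $\pm2$ on cut edges and 0 on the others. Therefore
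$$\mathrm{val}:=\max_x\ \mathbb E_\omega\bigl|\mathbb E_v\,x_vB_{v\omega}\bigr|=\frac{2\sqrt n}{d_0|V|}\Bigl(\sqrt{2\nu/\pi}\pm\tau\Bigr).\tag{10}$$

Choose a pattern $P\in\{\pm1\}^{k\times l}$ as follows, describing each column by the positions of its $+1$ entries. Take the columns $\{1\}$ and $\{2\}$. If $k\ge3$, also take $\{1,2\}$ and the singletons $\{4\},\dots,\{k\}$. Complete these to $l$ distinct columns. The rows of $P$ are then distinct too.

Put $K=\lceil K_0n^{p(p-1)/2}\rceil$ for a large constant $K_0$. Put $\lambda=\lfloor K^{1/p}\rfloor$ if $p>1$, and $\lambda=1$ if $p=1$. The mixed matrix has $k$ anchor rows and $l$ anchor columns, each of weight $K$. It also has rows $v\in V$ of weight $1/|V|$ and columns $\omega\in\Omega$ of weight $1/|\Omega|$. Its cells are:

| | anchor column $s$ | column $\omega$ |
|---|---|---|
| anchor row $r$ | $P_{rs}$ | $\langle0\rangle$ |
| row $v$ | $\langle(P_{1s}+P_{2s})/2\rangle$ | $\lambda\langle B_{v\omega}\rangle$ |

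Call a solution *canonical* if each anchor has its own index as its label and $M=P$. Every canonical solution costs $O(K)$.

At a centre $\mu=\pm1$, a cell $\lambda\langle b\rangle$ costs
$$\tfrac12\bigl((\lambda+1)^p+(\lambda-1)^p\bigr)-\Gamma b\mu,\qquad\Gamma=\tfrac12\bigl((\lambda+1)^p-(\lambda-1)^p\bigr)=\Theta(\lambda^{p-1}).$$
Note that $\Gamma=O(\sqrt K)$.

For a row $v$, labels 1 and 2 have equal and minimal cost in every anchor column. Any other label pays an extra $2^pK$ per unit weight in the column $\{1,2\}$, and saves at most $2\Gamma$ elsewhere. So the best canonical solution gives these rows only the labels 1 and 2, which we encode by $x_v=\pm1$.

A column $\omega$ pays the same in the anchor rows under every label. Since its entries in $B$ sum to zero, label $s$ saves $\frac12\Gamma(P_{1s}-P_{2s})\,\mathbb E_vx_vB_{v\omega}$. The best label saves $\Gamma|\mathbb E_vx_vB_{v\omega}|$. Hence the best canonical cost is $b_0-\Gamma\,\mathrm{val}$, where $b_0$ is an explicit function of $p,P,K,\lambda$.

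Now take an optimal solution. If two anchor rows or two anchor columns shared a label, some block would contain cells $+1$ and $-1$ of weight $K^2$. This would cost at least $2K^2$, which is too much. So we can rename the labels to make those of the anchors canonical.

Put $u=\max_{r,s}|M_{rs}-P_{rs}|$. From $K^2u^p=O(K)$ we get $u\le1$. Replacing $M$ by $P$ saves at least $K^2u^p$ on the cells between anchors, and adds $O(Ku)$ on the other cells. The net increase is at most zero for $p=1$. For $p>1$, maximizing over $u$ bounds it by $O(K^{(p-2)/(p-1)})$. The ratio of this bound to $\Gamma n^{-1/2}$ is
$$O\bigl(K^{-1/(p(p-1))}n^{1/2}\bigr)=O\bigl(K_0^{-1/(p(p-1))}\bigr).$$

For large $K_0$, (10) therefore gives
$$\mathrm{OPT}=b_0-\frac{2\Gamma\sqrt n}{d_0|V|}\Bigl(\sqrt{2\nu/\pi}\pm2\tau\Bigr).$$
Since $\mathrm{OPT}=O(K)$, a $(1+\epsilon)$-approximation determines $\nu$ within $\pm\beta$ when $\epsilon$ is a small constant times $\Gamma n^{-1/2}/K=\Theta(n^{-p/2})$. Apply Lemma 9. ∎

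For $p\ge2$, the error $K^{(p-2)/(p-1)}$ no longer tends to zero as the anchors grow. We instead put noise in the anchors, which makes them resist a displacement $u$ at cost $u^2$ rather than $u^p$. We also bring the centres close together.

**Lemma 11.** *Let $p\ge2$. Estimating $\nu$ within $\pm\beta$ reduces in polynomial time to $(1+\epsilon)$-approximate $(2,2)$-co-clustering with $\epsilon=\Theta(n^{-1/c(p)})$.*

*Proof.* Let $\rho=2/|V|$ be the fraction of nonzero entries of $E$. Put
$$\lambda=\lceil\rho^{-1/p}\rceil,\qquad\Gamma=p\lambda^{p-1}\rho=\Theta(n^{-1/p}),\qquad K=\lceil\tau^{-2}\rceil .$$
Let $\Delta$ be a power of two within a factor 2 of $\tau\Gamma^{1/(2p-3)}$. Until the last paragraph of the proof, hidden constants do not depend on $\tau$.

We have $\Gamma\le1$ and $2p-3\ge1$. Also $p/(p-1)\ge2/(2p-3)$, which is equivalent to $(2p-1)(p-2)\ge0$. It follows that
$$\Delta^{2p-2}\lesssim\tau\Delta\Gamma,\qquad\Gamma^2/K^2\lesssim\tau\Delta\Gamma,\qquad\Gamma^{p/(p-1)}\lesssim K\Delta^2.\tag{11}$$

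The mixed matrix has anchor rows $z=\pm1$ and anchor columns $z'=\pm1$, each of weight $K$. It has a row of weight $1/|V|$ for each vertex and a column of weight $1/n$ for each edge. Its cells are:

| | anchor column $z'$ | edge $e$ |
|---|---|---|
| anchor row $z$ | $\Delta zz'+\langle0\rangle$ | $0$ |
| vertex $v$ | $0$ | $\lambda E_{ve}$ |

Use $\pm1$ as labels. The maximum of $\mathbb E_{v,e}\,E_{ve}x_vy_e$ over all signs is $\rho\nu$. Put $b_0=4K^2+\rho\lambda^p+(4K+1-\rho)\Delta^p$. We claim that
$$\mathrm{OPT}=b_0-\Delta\Gamma\,(\nu\pm O(\tau)).\tag{12}$$

For the upper bound, give the anchors their own labels, take $M_{zz'}=\Delta zz'$, and use maximizing signs $x,y$. By Taylor's formula the cost is $b_0-\Delta\Gamma\nu+O(\rho\lambda^{p-2}\Delta^2)$. The last term is $o(\Delta\Gamma)$.

For the lower bound we use
$$\mathbb E|\langle0\rangle-u|^p\ge(1+u^2)^{p/2}\ge1+u^2.\tag{13}$$

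*Case 1: the two anchor rows have different labels, and so do the two anchor columns.* Rename the labels to match the anchors, and put $u=\max|M_{zz'}-\Delta zz'|$. We bound the three kinds of cells.

- By (13), the cells between anchors cost at least $4K^2+K^2u^2$.
- The zero cells have total weight $4K+1-\rho$. By convexity, they cost at least $\Delta^p-p\Delta^{p-1}u$ per unit weight.
- A nonzero cell $\lambda E_{ve}$ costs at least $\lambda^p-p\lambda^{p-1}E_{ve}\mu$ at a centre $\mu$. Together these cells cost at least $\rho\lambda^p-\Delta\Gamma\nu-\Gamma u$.

The total is at least
$$b_0-\Delta\Gamma\nu+K^2u^2-(5pK\Delta^{p-1}+\Gamma)u\ \ge\ b_0-\Delta\Gamma\nu-O(\Delta^{2p-2}+\Gamma^2/K^2).$$
By (11), this is the required bound.

*Case 2: two anchors on the same side share a label.* Then some block contains anchor cells with means $\Delta$ and $-\Delta$. By (13), the cells between anchors cost at least $4K^2+2K^2\Delta^2$.

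Consider a block with centre $\mu$ that contains a fraction $a$ of the vertices and a fraction $b$ of the edges. Degrees are bounded, so its nonzero vertex-edge cells have weight $O(\rho\min(a,b))=O(\rho(ab)^{1/p})$.

Put $X=(ab)^{1/p}|\mu|$. By Lemma 3(a), using the centre $\mu$ instead of 0 on the block's vertex-edge cells saves at most $O(\Gamma X)-\Omega(X^p)$. This is $O(\Gamma^{p/(p-1)})$.

There are four blocks. By (11), the total cost is therefore at least
$$4K^2+\rho\lambda^p+2K^2\Delta^2-O(K\Delta^2).$$
For small $\tau$ this exceeds $b_0$, because $(4K+1)\Delta^p\le5K\Delta^2$. This proves (12).

Now fix $\tau$. Then $\mathrm{OPT}=O(1)$, so it suffices to take $\epsilon$ to be a small constant times
$$\Delta\Gamma=\Theta\bigl(n^{-(2p-2)/(p(2p-3))}\bigr)=\Theta(n^{-1/c(p)}).$$
Apply Lemma 9. ∎

**Proof of Theorem 5.** We first extend Lemmas 10 and 11 to all fixed $k,l\ge2$.

For $p=1$, transpose if necessary so that $k\le l$. A $\pm1$ matrix has optimal centres in $\{\pm1\}$, so more than $2^k$ column clusters are of no use. Lemma 10 thus covers every case. An affine change of values gives a 0/1 matrix.

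For $p>1$, start from the ordinary $(2,2)$ instance, with $N$ entries in $[-Q,Q]$. Add rows numbered $a=1,\dots,k-2$ and columns numbered $b=1,\dots,l-2$. Give every old row and column the number 0, and put $4NQ(a+b)$ in each new cell.

If a new row or column shares its label with another, the cost exceeds $NQ^p$. If each has a label of its own, the new cells can be fitted exactly, and two labels on each side remain for the old matrix, whose optimum is at most $NQ^p$. So OPT is unchanged.

For $d>2$, place the matrix in two dimensions with $k_h\ge2$, and give the other dimensions length 1.

In every case the instance has size $n^{O(1)}$, and accuracy $\epsilon=\Theta(n^{-1/c(p)})$ suffices to estimate $\nu$. An algorithm running in time $N^{O(\epsilon^{-c'})}$ would take time $2^{O(n^{c'/c(p)}\log n)}$. By Theorem 2, it would decide 3SAT in time $2^{O(m^a)}$ for some $a<1$. The reductions are deterministic, so both assertions follow. ∎

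## 4 Other hardness results for Co-Clustering

The same instances answer the hardness questions of [ADK08] and [KG08] for fixed numbers of clusters, without SH and with Boolean entries.

**Theorem 12.** *For every fixed rational $p\ge1$ and all fixed $k,l\ge2$, $(k,l)$-co-clustering of 0/1 matrices under $\ell_p$ is NP-hard. Unless P = NP, it has no $(1+\epsilon)$-approximation running in time polynomial in $N$ and $1/\epsilon$.*

*Proof.* The proof of Theorem 5 already covers $p=1$. Let $p>1$.

Applied to the Frobenius norm, that proof gives a matrix $A$ and an integer $Q=n^{O(1)}$ with the following properties. The matrix has $N\le Q$ entries, all in $[-Q,Q]$, and estimating its optimal squared error within $1/Q$ is NP-hard.

Form the mixed matrix with unit weights and cells $\langle\delta A_{ij}\rangle$, where $\delta=Q^{-4}$. A block whose cells have average mean $b$ has optimal $\ell_p$ cost, per cell,
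$$\min_\mu\ \mathbb E|\langle b\rangle-\mu|^p=2^{p-1}\Bigl((1+b)^{-\frac1{p-1}}+(1-b)^{-\frac1{p-1}}\Bigr)^{-(p-1)}=1-\frac{p}{2p-2}\,b^2+O(b^4).$$

Fix the labelings, and let $\mathrm{cost}_2$ be their least squared error on $A$. Summing over blocks, their least $\ell_p$ cost on the mixed matrix is
$$N-\frac{p\,\delta^2}{2p-2}\Bigl(\sum_{i,j}A_{ij}^2-\mathrm{cost}_2\Bigr)+O(N\delta^4Q^4).$$
The error term is $O(\delta^2Q^{-3})$. So an estimate of the mixed optimum within $\delta^2Q^{-2}$ determines the optimal squared error of $A$ within $1/Q$.

Lemma 9 and an affine change of values now give a 0/1 matrix of polynomial size. Its optimum is polynomially bounded, so inverse-polynomial relative accuracy is enough. ∎

If at most one $k_h$ exceeds 1, we can try every $M$ over the grid $\mathcal G$ and give each slice its cheapest label. This is a $(1+O(\epsilon))$-approximation in time $(N/\epsilon)^{O(1)}$. Hence, for fixed $p$, $d$ and $k_1,\dots,k_d$, and unless P = NP, a fully polynomial scheme exists exactly when at most one dimension has more than one cluster.

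Two questions remain open. For $p>1$, our proof that $c(p)$ is optimal uses entries other than 0 and 1, so the exponent for Boolean matrices may be smaller. We have also not determined the best dependence on the numbers of clusters.

## References

[ABI86] N. Alon, L. Babai and A. Itai, *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms 7, 1986.

[ADK08] A. Anagnostopoulos, A. Dasgupta and R. Kumar, *Approximation algorithms for co-clustering*, PODS 2008. Journal version: Theory of Computing 8:597–622, 2012.

[AKK99] S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, JCSS 58, 1999.

[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. Woodruff, *A PTAS for $\ell_p$-low rank approximation*, SODA 2019.

[BDF+26] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650.

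[BE65] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist. 36, 1965.

[BFHN15] L. Bulteau, V. Froese, S. Hartung and R. Niedermeier, *Co-clustering under the maximum norm*, arXiv:1512.05693.

[CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn, *Near-optimal bounds for parameterized Euclidean k-means*, arXiv:2603.28268.

[Din07] I. Dinur, *The PCP theorem by gap amplification*, J. ACM 54, 2007.

[DW08] S. Ben-David and S. Wulff, *On the computational complexity of bi-clustering*, Master's thesis, University of Waterloo, 2008 (as cited in [KG08]).

[Fei14] U. Feige, *NP-hardness of hypercube 2-segmentation*, arXiv:1411.0821.

[FGL+20] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan and S. Saurabh, *Approximation schemes for low-rank binary matrix approximation problems*, ACM Trans. Algorithms 16, 2020.

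[Gol26] N. Golowich, *The fine-grained complexity of approximate Nash equilibrium and free games*, arXiv:2609.07136.

[JSB08] S. Jegelka, S. Sra and A. Banerjee, *Approximation algorithms for Bregman co-clustering and tensor clustering*, arXiv:0812.0389.

[KG08] K. N. Praveen Kumar and R. Gurjar, *Approximation algorithms for co-clustering*, CS618 project report, IIT Kanpur, 2008.

[KS09] M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems*, STOC 2009.

[MZ37] J. Marcinkiewicz and A. Zygmund, *Sur les fonctions indépendantes*, Fund. Math. 29, 1937.

[PHG08] K. Puolamäki, S. Hanhijärvi and G. Garriga, *An approximation ratio for biclustering*, Inform. Process. Lett. 108, 2008.

[PY91] C. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, JCSS 43, 1991.

[RV08] R. Roth and K. Viswanathan, *On the hardness of decoding the Gale-Berlekamp code*, IEEE Trans. Inform. Theory 54, 2008.

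[SH90] R. Stearns and H. Hunt III, *Power indices and easier hard problems*, Math. Systems Theory 23, 1990.

[Tsy04] A. Tsybakov, *Optimal aggregation of classifiers in statistical learning*, Ann. Statist. 32, 2004.

[WUB13] S. Wulff, R. Urner and S. Ben-David, *Monochromatic bi-clustering*, ICML 2013.
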